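# Slower Annealing Can Hurt: The Recovery Threshold of Truncated Transformation Synchronization on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the recovery condition of Huang, Yang, Vouga and Huang for transformation synchronization can be relaxed when annealing is slow. Their procedure alternates least squares with the truncation of large residuals, at a threshold that shrinks by a factor $c$ per round. Their guarantee requires an outlier index to be at most $c/(2+c)$. For exact least-squares solves, noiseless inliers and dimension at least two, we prove that the best constant valid on all weighted graphs is

$$\frac13+\Big(\frac{\pi}{9}+o(1)\Big)\sqrt{1-c}\qquad\text{as }c\to1.$$

The limit $1/3$ is therefore optimal, but it is approached from above: some instances are solved at one rate and not at a slower one. The recovery half of the result also covers noisy inliers and holds under a weaker hypothesis, which admits outliers when all vertex weights are equal.

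## 1 Introduction

We study the procedure underlying the dense correspondence network of Huang, Yang, Vouga and Huang [1]. Every point of a scan carries an estimated rigid transformation, and some estimates are arbitrarily wrong. The procedure smooths the estimates over a graph, discards the vertex and edge terms whose residuals exceed a threshold, multiplies the threshold by $c<1$, and repeats.

Theorem 1 of [1] guarantees recovery when a weighted measure of the outliers is at most $c/(2+c)$. This bound increases to $1/3$ as $c\to1$, which suggests that slower annealing is safer. It leaves open whether $1/3$ is a limit of the procedure or of its analysis.

We give a recovery theorem and a family of counterexamples that match through order $\sqrt{1-c}$. In dimension at least two, the worst-case threshold is $1/3+(\pi/9+o(1))\sqrt{1-c}$. The mechanism is a race. Above $1/3$, outliers that pull in opposite directions can cause a correct edge to be discarded. This increases their influence, and further correct edges follow. Recovery depends on whether the threshold falls far enough to reject the outliers before the cascade gets out of control.

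The recovery proof must therefore handle runs in which correct edges are removed and readmitted. The counterexamples are forests that drive the cascade at its asymptotically fastest rate. We also show, for noiseless inliers, that doubling the edge threshold removes the barrier at $1/3$.

## 2 Related Work

**Truncated synchronization.** Truncated least squares was analyzed for translations in [2] and for rotations in [3]. The closest result to ours is Theorem 1 of [1]. The arguments in [1, 3] show that no correct term is ever discarded. We know of no earlier lower bound for the procedure of [1], or guarantee that allows it to discard correct edges.

**Continuation methods.** Gradually tightening a robust loss goes back at least to graduated non-convexity [4]. Staged reweighting has breakdown guarantees in regression [5]. Geometrically decaying edge thresholds also appear in opinion dynamics [6], without data terms or outliers.

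**Network lasso.** The convex objective that motivates [1] is a network lasso [7], for which flow-based recovery conditions are known [8]. They concern the convex minimizer, which the truncated procedure need not compute.

**Tools.** We use Dynkin's formula, the Feynman–Kac formula and Kac's moment formula (see [9]) for finite Markov chains. The number $\pi$ enters as the passage time of a quadratic recursion through a narrow gap. This phenomenon is familiar from intermittency [10] and the Mandelbrot set [11].

## 3 Approach

Section 3.1 specifies the procedure. Sections 3.2 and 3.3 give the recovery conditions and the two main theorems.

### 3.1 Problem Statement and Approach Overview

**Problem statement.** We are given a finite graph with positive weights $w_i,w_{ij}$ and inputs $v_i^{in}\in\mathbb R^d$. In [1], $d=12$. Let $\tau_s=c_0c^s$, where $c_0>0$ is always assumed to be at least the diameter of the inputs. In round $s$, the iterate $v^s$ exactly minimizes the sum of the *active* terms of

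$$\sum_i w_i\|v_i-v_i^{in}\|^2+\sum_{ij}w_{ij}\|v_i-v_j\|^2. \tag{1}$$

All terms are active in round $0$. A term is active in round $s+1$ exactly when its residual, $\|v_i^s-v_i^{in}\|$ or $\|v_i^s-v_j^s\|$, is at most $\tau_s$. These are Equations (4) and (5) of [1]. If a component of the active graph has no active data term, it receives a common value in the convex hull of its previous values.

**Noise model.** The ground truth $v^{gt}$ is constant on each cluster of a vertex partition. Edges within a cluster are *internal*, and the others are *boundary* edges. A *good* vertex satisfies $\|v_i^{in}-v_i^{gt}\|\le\epsilon$. The remaining vertices are *outliers*, with arbitrary inputs.

**Approach overview.** The following picture is informal. Put $u=\sqrt{1-c}$. A correct edge can be discarded once errors exceed half the threshold. If they reach $(1/2+y)\tau_s$, one round of removals can raise $y$ by about $2y^2$, and the shrinking threshold adds $u^2/2$. The recursion $y\mapsto y+u^2/2+2y^2$ takes about $\pi/(2u)$ rounds to blow up from zero. Outliers whose influence is $1/2+Au$, in the sense of (3) below, survive for about $2A/u$ of these rounds. The critical value is $A=\pi/4$.

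### 3.2 Two Recovery Conditions

Let $D_W=\operatorname{diag}(w_i)$ and let $L_W$ be the weighted Laplacian. Let $\beta_i$ be four times the total weight of the boundary edges at $i$, plus $w_i$ if $i$ is an outlier. The *outlier index* is

$$\eta=\|(D_W+L_W)^{-1/2}\|_1^2\,\max_i\beta_i, \tag{2}$$

where $\|\cdot\|_1$ is the largest absolute row sum. Condition (7) of [1] implies $\eta\le c/(2+c)$. Without boundary edges, the left side of that condition equals $\eta$ once its free parameter $c_1$ is large.

Let $D_W^g$ retain only the weights of good vertices, and let $L_W^{int}$ be the Laplacian of the internal edges. The *outlier potential* is

$$g=(D_W^g+L_W^{int})^{-1}\beta,\qquad \bar g=\max_i g_i, \tag{3}$$

with $\bar g=\infty$ if the matrix is singular.

**Proposition 1.** *If $\eta<1$, then $\bar g\le\eta/(1-\eta)$.*

*Proof.* Let $T=\|(D_W+L_W)^{-1/2}\|_1^2$ and $t=(D_W+L_W)^{-1}\mathbf 1$, so that $0<t_i\le T$. Then

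$$\big((D_W^g+L_W^{int})t\big)_i\ge1-\beta_it_i\ge1-\eta.$$

Summing over a component of the internal graph shows that it contains a good vertex. Hence $D_W^g+L_W^{int}$ has an entrywise nonnegative inverse. Since $\beta_i\le\eta/T$, we get $g\le\eta t/(T(1-\eta))$. □

There is no converse. With equal vertex weights, one outlier already forces $\eta\ge1$. In contrast, on a single connected cluster with equal vertex weights and outlier fraction $f$, we have $\bar g\to f/(1-f)$ as the edge weights are scaled up.

### 3.3 The Sharp Threshold

**Theorem 1 (recovery).** *For every $0\le A<\pi/4$ there is $c_A<1$ with the following property. Let $c_A<c<1$, and consider any instance, in any dimension, with*

$$\bar g\le\tfrac12+A\sqrt{1-c}.$$

*Then $\max_i\|v_i^s-v_i^{gt}\|\le\frac35\tau_s$ in every round with $\tau_s\ge\epsilon/(1-c)$.*

For $\epsilon=0$, the iterates thus converge to the ground truth. For $\epsilon>0$ and $c_0\ge\epsilon/(1-c)$, stopping at the last such round gives error at most $\epsilon/(1-c)$, taking $c_A\ge3/5$.

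**Theorem 2 (failure).** *Let $A>\pi/4$ and $d\ge2$. For every $c$ sufficiently close to $1$ there is an instance on a forest, with $\epsilon=0$, no boundary edges, $\eta<1$ and*

$$\frac{\eta}{1-\eta}\le\tfrac12+A\sqrt{1-c},$$

*on which the procedure fails for every admissible $c_0$: some outlier vertex eventually stays at its incorrect input forever.*

The proofs are in the supplemental material. For $d=12$, the inputs in Theorem 2 can be taken to be pure translations.

## 4 Analysis of Results

**The optimal constant.** Fix $d\ge2$. Let $\eta^*(c)$ be the supremum of all $\eta_0$ such that $v^s\to v^{gt}$ for every instance with $\epsilon=0$ and $\eta\le\eta_0$, and for every admissible $c_0$. The function $a/(1+a)$ has derivative $4/9$ at $a=1/2$. Proposition 1 and the two theorems therefore give

$$\eta^*(c)=\frac13+\Big(\frac\pi9+o(1)\Big)\sqrt{1-c}. \tag{4}$$

**Choice of the annealing rate.** Let $c$ be close to $1$ and $0<1-c'\le(1-c)/2$. Theorem 2 with $A=1$ gives an instance on which rate $c'$ fails. By Proposition 1 and Theorem 1 with $A=3/4$, the faster rate $c$ solves the same instance.

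Very fast annealing is also harmful. Section C.3 shows that $\eta^*(c)\le c/(1+c)$ for every $c$. So the supremum of $\eta^*$ exceeds $1/3$, and rates approaching it stay away from both $0$ and $1$.

**Separate thresholds.** The barrier comes from using one threshold for vertices and edges.

**Proposition 2.** *Let $\epsilon=0$, and truncate edge terms at $2\tau_s$ and data terms at $\tau_s$. If $\bar g\le c/(2-c)$, and in particular if $\eta\le c/2$, then $\|v_i^s-v_i^{gt}\|\le\tau_s$ for all $i$ and $s$. For any $g_0>1$, no method recovers every instance with $\bar g\le g_0$.*

## 5 Conclusions

In the slow limit, the constant in the recovery condition of [1] can be raised by $(\pi/9+o(1))\sqrt{1-c}$ and, for $d\ge2$, by no more. This is a worst-case statement about the generic procedure with exact solves. Our counterexamples have large degrees and widely varying weights, and we make no claim about the trained network or typical scan graphs. The exact value of $\eta^*(c)$ at a fixed $c$ remains open.

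## References

[1] X. Huang, H. Yang, E. Vouga, Q. Huang. Dense correspondences between human bodies via learning transformation synchronization on graphs. NeurIPS, 2020.

[2] X. Huang, Z. Liang, C. Bajaj, Q. Huang. Translation synchronization via truncated least squares. NIPS, 2017.

[3] X. Huang, Z. Liang, X. Zhou, Y. Xie, L. Guibas, Q. Huang. Learning transformation synchronization. arXiv:1901.09458.

[4] A. Blake, A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[5] B. Mukhoty, G. Gopakumar, P. Jain, P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. arXiv:2006.14211.

[6] I.-C. Morărescu, A. Girard. Opinion dynamics with decaying confidence: application to community detection in graphs. arXiv:0911.5239.

[7] D. Hallac, J. Leskovec, S. Boyd. Network lasso: clustering and optimization in large graphs. KDD, 2015.

[8] A. Jung, N. Tran Quang, A. Mara. When is network lasso accurate? arXiv:1704.02107.

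[9] P. J. Fitzsimmons, J. Pitman. Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Process. Appl.* 79, 1999.

[10] Y. Pomeau, P. Manneville. Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.* 74, 1980.

[11] A. Klebanoff. π in the Mandelbrot set. *Fractals* 9, 2001.

# A Overview of Supplemental Material

Sections B, C and D prove Theorem 1, Theorem 2 and Proposition 2. Throughout, $u=\sqrt{1-c}$ and $t_+=\max(t,0)$.

# B Proof of the Recovery Theorem

## B.1 Setup

Fix $A<A'<\pi/4$ and put

$$K=1+\tfrac12\tan(2A'),\qquad \kappa=u^{1/10},\qquad \Lambda=\lfloor2/u\rfloor.$$

Asymptotic notation refers to $u\to0$ and depends only on $A$ and $A'$. In particular, it is uniform in the instance and the round. Define

$$x_i^s=(v_i^s-v_i^{gt})/\tau_s,\qquad p_i=(1+2u^2)g_i,\qquad \bar p=(1+2u^2)(\tfrac12+Au).$$

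Then $0\le p_i\le\bar p\le\frac12+u$.

**Exits.** We attach absorbing states, called *exits*, to each vertex $i$. There is one of weight $w_i$ for its data term, and one of weight $w_{ij}$ for each boundary edge $ij$. At an exit $o$ of $i$ we set:

| Exit | $p_o$ | $x_o^s$, if the term is active in round $s$ |
|---|---|---|
| good data term | $0$ | $(v_i^{in}-v_i^{gt})/\tau_s$ |
| outlier data term | $p_i+1+2u^2$ | $(v_i^{in}-v_i^{gt})/\tau_s$ |
| boundary edge $ij$ | $p_i+4(1+2u^2)$ | $(v_j^s-v_i^{gt})/\tau_s$ |

If the term is inactive, we set $x_o^s=x_i^s$.

An internal edge is *stretched* at time $s$ if $\|x_i^s-x_j^s\|>1$. Let $C_s$ be the set of edges stretched at time $s-1$, with $C_0=\emptyset$. These are the inactive internal edges of round $s$. With $k$ ranging over the internal neighbors and exits of $i$, (3) and the normal equations say

$$\sum_k w_{ik}(p_k-p_i)=0,\qquad \sum_{k:\,ik\notin C_s}w_{ik}(x_k^s-x_i^s)=0. \tag{5}$$

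**Slack.** For a unit vector $e$, put

$$E_s=\max\Big(Ku,\ \max_{\text{vertices }i}(\|x_i^s\|-p_i)\Big),\qquad S^{s,e}=p+E_s-\langle e,x^s\rangle.$$

A vertex $i$ is *tight* at $s$ if $\|x_i^s\|\ge p_i-(K+2)u$. It is *nearly tight* at $s$ if $S_i^{s,e}\le\sqrt u$ for some $e$. When $E_s=O(u)$, a tight vertex has slack $O(u)$ in the direction of $x_i^s$. If $x_i^s=0$, any direction will do.

Suppose $E_s=Ku$ and $ij$ is stretched at $s$. Both norms are at most $\frac12+(K+1)u$, and their sum exceeds $1$. So both endpoints are tight, and the parallelogram law gives the last estimate in

$$p_i,\ p_j,\ \|x_i^s\|,\ \|x_j^s\|=\tfrac12+O(u),\qquad \|x_i^s+x_j^s\|=O(\sqrt u). \tag{6}$$

**Induction.** For each $N$ with $\tau_N\ge\epsilon/u^2$, we prove the following for all $s,t\le N$.

- **(a)** $E_s=Ku$.
- **(b)** If $i$ is an endpoint of an edge stretched at $s$ and $\langle e,x_i^s\rangle\le1/4$, then $S_i^{t,e}\ge\kappa$.
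- **(c)** No edge is stretched at both $s$ and $t$ if $t>s+\Lambda$.

Statement (a) implies the theorem. From now on, assume (a)–(c) for times up to $N-1$. This is vacuous when $N=0$.

For $s\le N$, the exits satisfy the following bounds.

- Every good exit is active and has $\|x_o^s\|\le u^2$.
- Every active outlier exit has $\|x_o^s\|\le p_o+E_s$.
- Every inactive outlier exit and every boundary exit has $S_o^{s,e}\ge1$.

Indeed, let $s\ge1$ and use (a) at $s-1$. A good data residual is at most $(\frac12+O(u))\tau_{s-1}$. An active outlier exit has $\|x_o^s\|\le(p_i+Ku+1)/c\le p_o+Ku$. An active boundary edge has $\|v_j^{gt}-v_i^{gt}\|\le(2+O(u))\tau_s$, so $\|x_o^s\|\le3+E_s$. The bound at inactive exits is immediate. For $s=0$, the iterate lies in the convex hull of the inputs, so $\|x_o^0\|\le\|x_i^0\|+1$, which suffices. In particular, the slack is nonnegative at all vertices and exits.

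**The walk.** Let $U=C_0\cup\dots\cup C_N$. For $F\subseteq U$, write $w_F(i)=\sum_{j:\,ij\in F}w_{ij}$. A continuous-time walk $Z$ crosses internal edges outside $U$ and enters exits, at rates equal to their weights. It is also *frozen* in place at rate $\kappa w_U(i)$. Let $\zeta$ be the time at which it exits or freezes, and put

$$I_F=\int_0^\zeta w_F(Z_t)\,dt,\qquad V_F(i)=\mathbb E_iI_F.$$

The freezing probability is $\kappa V_U$, so $V_U\le1/\kappa$. By the strong Markov property, $V_F$ attains its maximum at an endpoint of an edge of $F$ when $F\neq\emptyset$.

By (5), the generator $\mathcal A$ satisfies, for $S=S^{s,e}$,

$$\begin{aligned}\mathcal Ap(i)&=\sum_{ij\in U}w_{ij}(p_i-p_j),\\ \mathcal AS(i)&=\sum_{ij\in C_s}w_{ij}(p_i-p_j)-\sum_{ij\in U\setminus C_s}w_{ij}(S_j-S_i).\end{aligned} \tag{7}$$

On $U$ we have $|p_i-p_j|=O(u)$ by (6). Thus

$$\mathbb E_i\,p(Z_\zeta)=p_i+O(u/\kappa). \tag{8}$$

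From any start, the probability of an outlier or boundary exit is therefore at most $\frac12+o(1)$.

Call $s\le N$ *controlled* if $E_s=O(u)$ and, for every $e$, every edge of $U$ has an endpoint with $S^{s,e}\ge\kappa$. By (6), one endpoint of an edge stretched at $r<N$ has $\langle e,x^r\rangle\le1/4$. So (a) and (b) show that every $s<N$ is controlled.

Finally, for $s<N$ let $R_s$ be the set of edges stretched for the first time at $s$, and let $R_N=\emptyset$. These sets are disjoint, and $R_r\subseteq U\setminus C_s$ for $r\ge s$.

## B.2 Useful Lemmas

The first lemma says that small slack tends to stay small along the walk.

**Lemma 1.** *Let $s$ be controlled, $S=S^{s,e}$ and $\delta=S_i+uV_{C_s}(i)$. Then:*

1. *For $0<\lambda\le\kappa/2$, the walk from $i$ reaches a state with $S>\lambda$ with probability $O(\delta/\lambda)$.*
2. *$V_{U\setminus C_s}(i)=O(\delta/\kappa^2)$.*
3. *For $F\subseteq R_s$, we have $V_F(i)\le O(\delta)+O(\delta/\kappa)\max V_F$.*

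*Proof.* Let $\sigma$ be the minimum of $\zeta$ and the first time that $S>\lambda$. Suppose the walk is at $j$ before $\sigma$, and $jj'\in U$. Since $s$ is controlled, $S_{j'}-S_j\ge\kappa/2$. If $jj'\in R_s$, then $\langle e,x_j^s\rangle=\frac12+o(1)$, and (6) gives $S_{j'}-S_j=1+o(1)$.

By Dynkin's formula and (7),

$$\mathbb E_iS(Z_\sigma)+\mathbb E_i\int_0^\sigma\sum_{j':\,Z_tj'\in U\setminus C_s}w_{Z_tj'}\big(S_{j'}-S(Z_t)\big)\,dt=O(\delta).$$

Both terms are nonnegative, so Markov's inequality gives part 1. For the other parts take $\lambda=\kappa/2$. The display bounds the contribution before $\sigma$ by $O(\delta/\kappa)$ in part 2 and by $O(\delta)$ in part 3. For any set $F$, the contribution after $\sigma$ is $O(\delta/\kappa)\max V_F$, and $\max V_F\le1/\kappa$. □

In particular, for controlled $s$,

$$V_{U\setminus C_s}(i)=O(u^{0.3})\quad\text{whenever $i$ is nearly tight at $s$.} \tag{9}$$

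Let $F_{r,\ell}$ consist of the edges of $R_r$ that are stretched at some time in $[r+\ell,N-1]$. It is empty for $\ell>\Lambda$ by (c), and we take it to be empty for $r<0$. Sorting edges by the first time they are stretched gives

$$C_s\cap C_n\subseteq\bigcup_{k=\ell}^{\Lambda}F_{s+\ell-1-k,\,k}\qquad(\ell\ge0,\ s+\ell\le n\le N). \tag{10}$$

**Lemma 2.** *We have $V_{R_s}=O(u)$ for every $s\le N$, and $V_U=O(1)$.*

*Proof.* Let $q_\ell=\max_{r,i}V_{F_{r,\ell}}(i)$. If it is positive, it is attained at a vertex $i$ that is tight at $r$ and at some $n\in[r+\ell,N-1]$. By (9) at time $n$ and by (10),

$$V_{C_r}(i)\le o(1)+\sum_{k\ge\ell}q_k.$$

Apply Lemma 1(3) at time $r$, in the direction of $x_i^r$. Since also $\delta=O(u/\kappa)$, we obtain

$$q_\ell\le O(u)\Big(1+\sum_{k\ge\ell}q_k\Big)+o(1)\,q_\ell.$$

Thus $1+\sum_{k\ge\ell}q_k$ grows by a factor of at most $1+O(u)$ when $\ell$ decreases by one. It equals $1$ at $\ell=\Lambda+1$. Hence $\sum_kq_k=O(1)$ and $q_0=O(u)$, which proves the first claim.

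Taking $n=s$ and $\ell=0$ in (10) gives $V_{C_s}=O(1)$. If $U\ne\emptyset$, then $V_U$ is largest at a vertex that is tight at some $s<N$, and (9) finishes the proof. □

The walk therefore freezes with probability $o(1)$. It takes a good exit with probability at least $\frac12-o(1)$.

**Lemma 3.** *Statement (b) holds for all $t\le N$ whenever $s$ is controlled and $E_s=Ku$. Moreover, $N$ is controlled.*

*Proof.* Let $S=S^{t,e}$ with $t\le N$. Since $S\ge0$, (7) gives $\mathcal AS\le(S+O(u))w_U$. The Feynman–Kac formula yields

$$S_i\ge\mathbb E_i\big[\exp(-I_U)\,S(Z_\zeta)\big]-O(u).$$

By Lemma 2, $I_U=O(1)$ with probability at least $9/10$. So, for $a\ge0$,

$$\mathbb P_i\big(S(Z_\zeta)\ge a\big)\ge\tfrac15\quad\Longrightarrow\quad S_i\ge\Omega(a)-O(u). \tag{11}$$

Let $i,s,e$ be as in (b), and let $e'$ be the direction of $x_i^s$. By (6), $\langle e,e'\rangle\le\frac12+o(1)$. By Lemma 1(1), with probability $1-o(1)$ the walk ends at an exit with $S^{s,e'}\le\sqrt u$. Such an exit is good, or is an outlier exit active in round $s$. We have $p=0$ at good exits, $p\le\frac32+o(1)$ at outlier exits, and $p\le5$ everywhere. By (8), the second case has probability at least $\frac13-o(1)$.

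At such an outlier exit $o$,

$$\langle e',x_o^s\rangle\ge p_o+E_s-\sqrt u\ge(1-\sqrt u)\|x_o^s\|.$$

Its input error $z$ thus has direction $e'+o(1)$, so $\langle e,z\rangle\le\frac23\|z\|$. If $o$ is active in round $t$, then $x_o^t=z/\tau_t$ and $S_o^{t,e}\ge(p_o+E_t)/3\ge1/3$. Otherwise $S_o^{t,e}\ge1$. Now (11) gives $S_i^{t,e}=\Omega(1)\ge\kappa$, proving the first claim.

Its cases $s<N$, $t=N$ give the endpoint condition for $N$ to be controlled. If $E_N>Ku$, then $S_i^{N,e}=0$ for some $i$ and $e$. Good exits have slack at least $E_N-u^2$, so (11) gives $E_N=O(u)$. □

To obtain the exact constant, we use a *long walk*. It restarts at $j$ whenever it takes the outlier exit of $j$. Each of its *segments* is followed by another with probability at most $2/3$. Put

$$\gamma_F(i)=\sum_{ij\in F}w_{ij}(p_i-p_j)_+.$$

Let $\Gamma_i$ be the expected integral of $\gamma_U$ along the long walk from $i$. Since $\gamma_F\le O(u)w_F$, Lemma 2 gives $\Gamma_i=O(u)$.

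For $0\le\ell\le\Lambda+1$, call $(i,s,n)$ an *$\ell$-triple* if $s+\ell\le n\le N$ and $i$ is tight at both $s$ and $n$.

**Lemma 4.** *Every $\ell$-triple satisfies $\|x_i^s\|+V_{R_s}(i)\le c^\ell p_i+\Gamma_i+o(u)$.*

*Proof.* Let

$$\Delta=\max_{t\le N,\ \text{vertices }j}\big(\|x_j^t\|-p_j-\Gamma_j\big)_+=O(u).$$

Let $e$ be the direction of $x_i^s$, and put $f=\langle e,x^s\rangle-c^\ell p$. Nonnegativity of the slack gives $f\le O(u)$ everywhere.

Take $\sigma$ as in Lemma 1, with $\lambda=\kappa/2$. By (5) and the estimates in that proof, $\mathcal Af\ge(1-o(1))w_{R_s}-\gamma_U$ before $\sigma$. Also $\mathbb P_i(\sigma<\zeta)=o(1)$ and $V_{R_s}=O(u)$. Dynkin's formula gives

$$f_i+V_{R_s}(i)\le\mathbb E_if(Z_\sigma)+\mathbb E_i\int_0^\zeta\gamma_U(Z_t)\,dt+o(u).$$

Apply Lemma 1(1) at both $s$ and $n$. With probability $1-o(1)$, $Z_\sigma$ is a good exit or an outlier exit active in both rounds. At a good exit, $f\le u^2$.

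If the outlier term of $j$ is active in round $n$, its residual at time $n'=\max(n-1,0)$ is at most $\tau_{n'}$. At its exit we therefore have

$$f\le c^{\ell-1}(\|x_j^{n'}\|+1)-c^\ell(p_j+1)\le\Gamma_j+\Delta+O(u^2).$$

The exceptional event contributes at most $o(u)$. Decomposing $\Gamma_i$ at the end of the first segment, we conclude that

$$f_i+V_{R_s}(i)\le\Gamma_i+\tfrac23\Delta+o(u).$$

If $\Delta>0$, a maximizing pair $(j,t)$ gives a $0$-triple $(j,t,t)$. For this triple the inequality yields $\Delta\le\frac23\Delta+o(u)$. Hence $\Delta=o(u)$. □

Let $B_\ell$ be the maximum of $(\|x_i^s\|+V_{R_s}(i)-c^\ell p_i)_+$ over all $\ell$-triples, or $0$ if there are none. Put

$$y_\ell=c^\ell\bar p+B_\ell-\tfrac12=O(u).$$

**Lemma 5.** *Every $\ell$-triple satisfies $\Gamma_i\le2\sum_{k=\ell}^{\Lambda}(y_k)_+^2+o(u)$.*

*Proof.* **Step 1: persistence.** From a vertex tight at $t$, the long walk visits only vertices nearly tight at $t$, with probability $1-o(1)$. To see this, fix an integer $m$ and apply Lemma 1(1) to successive segments. The $h$-th segment, for $h\le m$, keeps the slack at most $u^{1-h/(2m)}$, except with conditional probability $O(u^{1/(2m)})$. There are more than $m$ segments with probability at most $(2/3)^m$. Let $u\to0$ and then $m\to\infty$.

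By (9) and Lemma 2, the expected integral of $w_{U\setminus C_t}$ along this long walk is $o(1)$. Use this for $t=s$ and $t=n$. Up to $o(u)$, only edges of $C_s\cap C_n$ contribute to $\Gamma_i$. By (10), these lie in the sets

$$F_k=F_{r_k,k},\qquad r_k=s+\ell-1-k,\qquad \ell\le k\le\Lambda.$$

**Step 2: the first segment that meets $F_k$.** Let $jj'\in F_k$. Each endpoint belongs to a $k$-triple with first time $r_k$, and the edge is stretched at $r_k$. Hence

$$1+V_{F_k}(j)\le c^k(p_j+p_{j'})+2B_k.$$

It follows that

$$c^k|p_j-p_{j'}|\le c^k(2\bar p-p_j-p_{j'})\le2y_k-V_{F_k}(j).$$

The Markov property gives Kac's identity $\mathbb E\int_0^\zeta(V_Fw_F)(Z_t)\,dt=\frac12\mathbb EI_F^2$. From any start, therefore,

$$\mathbb E\int_0^\zeta\gamma_{F_k}(Z_t)\,dt\le c^{-k}\,\mathbb E\big[2y_kI_{F_k}-\tfrac12I_{F_k}^2\big]\le2c^{-k}(y_k)_+^2.$$

Let $T_k$ be the first time the long walk visits an endpoint of an edge of $F_k$. Apply the bound from $T_k$ to the end of that segment. Since $c^{-k}=1+O(u)$ and $\sum_k y_k^2=O(u)$, summing over $k$ gives the bound in the lemma.

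**Step 3: later segments.** It remains to show that later segments contribute $o(u)$. As $\gamma_F\le O(u)w_F$, it suffices to prove

$$\mathbb E\sum_{\text{segments}}\ \sum_{k:\,T_k\text{ lies in an earlier segment}}V_{F_k}(j)=o(1),$$

where $j$ is the starting vertex of the segment.

First consider the indices $k$ for which $j$ is nearly tight at $r_k$, and let $r$ be the least of these times. The corresponding $F_k$ are disjoint subsets of $U\setminus C_r$. By (9), together they contribute $O(u^{0.3})$ per segment, and the expected number of segments is at most $3$.

For the other terms, fix $k$. At time $T_k$ the walk is at a vertex tight at $r_k$. By Step 1, it later visits a vertex that is not nearly tight at $r_k$ with probability $o(1)$. After such a visit, the expected remaining sum for this $k$ is $O(u)$ by Lemma 2. There are $O(1/u)$ values of $k$, so these terms also total $o(1)$. □

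## B.3 Completing the Proof

Lemmas 4 and 5 give $B_\ell\le2\sum_{k=\ell}^{\Lambda}(y_k)_+^2+o(u)$. The term $k=\ell$ is $O(u^2)$, and $c^\ell\bar p-\frac12=Au-\ell u^2/2+O(u^2)$. For small $u$, we obtain

$$y_\ell\le A'u-\frac{\ell u^2}{2}+2\sum_{k=\ell+1}^{\Lambda}(y_k)_+^2\qquad(0\le\ell\le\Lambda+1). \tag{12}$$

Define $\varphi(t)=\frac12\tan(2A'-t)$ on $[0,2A']$, and $\varphi(t)=A'-t/2$ for $t\ge2A'$. This function is finite because $A'<\pi/4$. It is decreasing and satisfies

$$\varphi(t)=A'-\frac t2+2\int_t^\infty\varphi(z)_+^2\,dz.$$

Downward induction in (12), bounding the sum by the integral, gives $y_\ell\le u\varphi(\ell u)$.

In particular, $B_0\le y_0<Ku$. Any vertex with $\|x_i^N\|>p_i$ gives a $0$-triple $(i,N,N)$, so (a) holds at $N$. Lemma 3 now gives all cases of (b).

Finally, suppose an edge is stretched at $s$ and at $N>s+\Lambda$. Both endpoints give $(\Lambda+1)$-triples, so

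$$1<2c^{\Lambda+1}\bar p+2B_{\Lambda+1}=1+2y_{\Lambda+1}.$$

But $y_{\Lambda+1}\le u\varphi(2)<0$. This contradiction proves (c) and completes the induction. □

# C Proof of the Lower Bound

## C.1 A Directed Construction

We first build a scalar acyclic network with ground truth zero. Each node has a weighted data term and weighted links to its parents. In each round, its value is the weighted average, over its active terms, of its input and its parents' values in that round. Terms are truncated as in Section 3.1. Section C.3 converts the network into an undirected tree.

Fix $\pi/4<A_1<A$ and put $a=\frac12+A_1u$. We use two types of nodes.

- A *relay* with parameter $\theta\in(0,1]$ is a good node. Its input $0$ has weight $R\theta$. If $\theta<1$, it links to an outlier node with weight $R(1-\theta)$. The values do not depend on the large number $R$.
- An *outlier node* has data weight $1$. It links to a relay of some parameter $\theta$ with weight $1/(a\theta)$, and it may also link to another outlier node.

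Every node has a *mirror*, with negated input and mirrored parents. Its value is the negative of the node's value.

Shift time so that $\tau_s=2ac^{s+1}$, starting at a negative time when the threshold exceeds the diameter of the inputs. The starting time is immaterial, since nothing is truncated at such thresholds.

The *source* $h_0$ is an outlier node with input $1+a$ and a relay of parameter $1$. While its terms are active, its value is $X_0=a$ and its data residual is $1$.

Fix a small $\alpha\in(0,1/10)$ and a large integer $m$, and put $b=\frac32-\alpha$. Given $h_s$ and $X_s\in(\tau_s/2,\tau_s]$, set

$$\lambda=\min(\alpha,\,2-\tau_s/X_s),\qquad q=\frac{\lambda}{2m+4},\qquad \theta_k=2q(m+1-k).$$

Add outlier nodes $j_1,\dots,j_m$ with input $b$, and write $j_0=h_s$ and $h_{s+1}=j_m$. Node $j_k$ links to $j_{k-1}$ with weight $1/(a\theta_kq)$. Its relay has parameter $\theta_k$ and links to the mirror of $h_s$. The predecessor, relay and input of $j_k$ thus have relative weights $1:q:a\theta_kq$. Put

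$$G=\sum_{k=1}^ma\theta_kq=aq^2m(m+1),\qquad X_{s+1}=X_s+(b-X_s)\frac{G}{1+G}.$$

Stop at the first $n$ with $X_n>\tau_n$.

## C.2 Useful Lemmas

**Lemma 6.** *For suitable $\alpha,m$ and all small $u$, the construction stops with $\tau_n\ge1$.*

*Proof.* From time $0$, the threshold stays at least $1$ for $(2A_1+o(1))/u$ rounds, and during them it is $1+O(u)$. Let $\rho_s=X_s/\tau_s-\frac12>0$. Then

$$\rho_{s+1}\ge\rho_s+u^2/2+(X_{s+1}-X_s)/\tau_s.$$

While $\rho_s\le\alpha/4$, we have $\lambda=4\rho_s/(1+2\rho_s)$. For any fixed $\mu\in(0,1)$, the last term is then at least $2\mu^2\rho_s^2$, provided $\alpha$, $1/m$ and $u$ are small. With $r_s=2\mu\rho_s/u$, this gives $r_{s+1}\ge r_s+\mu u(1+r_s^2)$. Hence

$$\arctan r_{s+1}-\arctan r_s\ge\arctan\frac{\mu u}{1+\mu ur_s}\ge\arctan\frac{\mu u}{1+\alpha}.$$

This phase lasts at most $\big(\pi(1+\alpha)/(2\mu)+o(1)\big)/u$ rounds. Choose the constants so that $\pi(1+\alpha)/(2\mu)<2A_1$.

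Afterwards, $\lambda\ge\alpha/2$ and $b-X_s\ge1/4$ until the construction stops. Each step increases $X_s$ by a positive amount independent of $u$, so $O(1)$ more steps suffice. □

**Lemma 7.** *There is a first time $s^*\le n$ at which some value exceeds $\tau_{s^*}$ in absolute value. Every node has an active term in every round up to $s^*$.*

*Proof.* Consider rounds up to $\min(s^*,n)$, allowing $s^*=\infty$ for now. By induction on the round, all terms of the sources and relays, and all links $j_kj_{k-1}$, are active, and all values lie in $[-b,b]$. Indeed, at each earlier time:

- the source residuals are $1$ and $a$;
- a relay's residuals are at most the absolute value of its parent, or zero if it has none;
- the residual of $j_kj_{k-1}$ is at most $3(q+a\theta_kq)<1$.

We next show, by induction on $s$, that $h_s$ has value at least $X_s$ at all times in $[s,\min(s^*,n)]$. This holds for the source. Let $s\le t<\min(s^*,n)$, and let $H\ge X_s$ and $z_k$ be the values of $h_s$ and $j_k$ at time $t$.

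The relay of $j_k$ has value $-(1-\theta_k)H$. Whichever terms of $j_k$ are active besides its predecessor link, $z_k+H\ge(z_{k-1}+H)/(1+q)$. Hence $z_k\ge(1-2kq)H$. The residual of the link from $j_k$ to its relay is at least

$$(2-2kq-\theta_k)H>(2-\lambda)X_s\ge\tau_s\ge\tau_t.$$

Its data residual is at most $b-(1-\alpha)/2<1$.

In round $t+1$, all these relay links are therefore inactive and all these data terms are active. The new values satisfy $b-z_k=(b-z_{k-1})/(1+a\theta_kq)$. Thus $b-z_m\le(b-X_s)/(1+G)=b-X_{s+1}$, completing the induction. Since $X_n>\tau_n$, we must have $s^*\le n$. □

## C.3 Completing the Proof

**Trapping an outlier.** Place the network on the first coordinate axis. Add an outlier *root* with data weight $1$. Its input $z$ lies on the second axis and satisfies $\tau_{s^*+1}<\|z\|<\tau_{s^*}$. Link the root, with weight $R$ each, to a node whose value exceeds $\tau_{s^*}$ at time $s^*$ and to its mirror.

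Multiply all thresholds by a factor slightly larger than $1$. This preserves the run through time $s^*$ and removes all ties with thresholds. For large $R$, the root has value $z/(2R+1)$ through time $s^*$. In round $s^*+1$, both of its links are inactive and its data term is active.

**Passing to a tree.** Unfold the network from the root. Give each copy of a node $M$ new copies of each parent, joined to it by edges of $1/M$ times the link weight. Keep the inputs and data weights.

Copies over the same directed path from the root have equal values by symmetry. The normal equation at such a copy is its directed equation plus at most one term of weight $O(1/M)$. By Lemma 7, the directed systems are triangular and nonsingular through round $s^*$. Following active links also connects every vertex to an active data term, so the tree minimizers are unique. By induction on the round, the tree values converge to the directed values as $M\to\infty$, and for large $M$ the active sets agree through round $s^*+1$.

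In that round the root is isolated and takes the value $z$. All other inputs have second coordinate zero, and all other values at time $s^*$ have second coordinate $o(1)$ as $M\to\infty$. While the root is isolated, the other values are convex combinations of these inputs and values. The root's edges thus have residual at least $\|z\|-o(1)>\tau_{s^*+1}$. It stays isolated at $z$ forever.

**Computing the index.** All outliers have weight $1$ and there are no boundary edges. So $\eta=\|Q^{-1/2}\|_1^2$, where $Q=D_W+L_W$. Let $\zeta$ now be the lifetime of the walk that jumps at rates $w_{ij}$ and is killed at rates $w_i$. From $Q^{-1/2}=\pi^{-1/2}\int_0^\infty t^{-1/2}\exp(-tQ)\,dt$ we obtain

$$\sqrt\eta=\frac{2}{\sqrt\pi}\max_i\mathbb E_i\sqrt\zeta.$$

Projected onto directed paths from the root, this walk is a chain on a fixed finite state space. As $M\to\infty$, its rates converge to those of the directed walk, and so does $\mathbb E_i\sqrt\zeta$.

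The directed walk spends expected time $O(1/R)$ at the relays and the root. At any other node, it is killed directly at rate $1$, and through the node's relay at rate $\theta/(a\theta)=1/a$. Its total time at these nodes is therefore stochastically dominated by an exponential variable of mean $a/(1+a)$. The square root of that variable has mean $\frac{\sqrt\pi}{2}\sqrt{a/(1+a)}$. Hence

$$\limsup_{R\to\infty}\ \limsup_{M\to\infty}\ \eta\le\frac{a}{1+a}.$$

Since $A_1<A$, large $R$ and $M$ give the bound in Theorem 2.

**All initial thresholds.** Failure follows from finitely many strict inequalities. It thus persists for an open interval of values of $\log c_0$ modulo $|\log c|$. Scaling the inputs shifts this interval, and finitely many shifts cover the circle. Take the disjoint union of the corresponding trees, with each tree as one cluster. It has the same index and fails for every admissible $c_0$. This proves Theorem 2. □

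For arbitrary $c$, take only the source, its relay and their mirrors, with $c<a<1$ and $\tau_0=1$. The conclusion of Lemma 7 holds with $s^*=1$, and this subsection applies unchanged. Letting $a\downarrow c$ proves $\eta^*(c)\le c/(1+c)$.

# D Proof of Proposition 2

Put $\lambda=(2-c)/c$. Use the exits of Section B.1, with $1+2u^2$ replaced by $\lambda$, so that $p_i=\lambda g_i\le1$. We show $\|x_i^s\|\le p_i$ by induction on $s$. The bound at $s-1$ keeps all internal edges and good data terms active in round $s$.

Suppose $E=\max_i(\|x_i^s\|-p_i)>0$. For $s\ge1$, an active outlier exit has $\|x_o^s\|\le(1+p_i)/c\le p_o$. An active boundary exit has

$$\|x_o^s\|\le(p_i+3)/c+1+E\le p_o+E.$$

The bound $\|x_o^s\|\le p_o+E$ is immediate at inactive exits, and in round $0$ it follows from the choice of $c_0$.

For every unit $e$, the function $p+E-\langle e,x^s\rangle$ is thus harmonic on the internal graph with its exits. It is nonnegative at all exits and positive at good ones. Every vertex can reach a good exit because $\bar g<\infty$. The function is therefore positive at every vertex, contradicting the definition of $E$. The case $\eta\le c/2$ follows from Proposition 1.

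For the last claim, take one cluster with two vertices of weight $1$, distinct inputs, and an edge of weight $W$. Either vertex can be the outlier. The two choices give different ground truths for the same data, and both have $\bar g=1+1/W$. Let $W\to\infty$. □
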